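# Storage replaces split deliveries in inventory routing: A square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much storage is needed to give up split deliveries in the inventory routing problem. We consider the maximum level policy with an unlimited fleet, and assume that the tank of each customer holds at most one vehicle load and at least $k$ periods of its peak demand. For every $k>1$, we prove that any split plan can be turned into an unsplit plan with no increase in routing cost, provided that all tanks are enlarged by a factor depending only on $k$ and a corresponding initial safety stock is supplied. The factor is independent of the horizon, the number of customers, their relative sizes, and the distances. For $k\ge2$, the smallest sufficient relative enlargement is $\Theta(1/\sqrt k)$. For $k=1$, no factor is sufficient. The upper bound relies on the recent strong thin tree theorem. We then consider constant demands, sufficient supply and equal unit holding costs, and prove that, without any enlargement, the worst-case ratio between the long-run costs of unsplit and split deliveries is $1+\Theta(1/\sqrt k)$.

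**KEYWORDS**

inventory routing, maximum level policy, safety stock, split deliveries, thin trees, worst-case analysis

## 1 | INTRODUCTION

In the inventory routing problem (IRP), a supplier decides when to replenish its customers, how much to deliver and which routes to use. There are two ways of making the quantities fit the vehicles. A delivery can be divided among several vehicles in the same period, or part of it can be moved to another period by using the storage of the customer. The first option, called split delivery, is inconvenient for customers. This article determines to what extent the second option can replace it.

Split deliveries were introduced in vehicle routing by Dror and Trudeau [8, 9]. Archetti et al. [3] proved that forbidding them at most doubles the optimal cost, and that this bound is tight. Jiao and Ravi [12] obtained a factor of 2 in a multi-period problem with one customer. Dinh et al. [6] carried out the worst-case analysis for the IRP. Under the maximum level (ML) policy, they proved a tight ratio of 2 when no maximum inventory level exceeds the vehicle capacity, and an unbounded ratio otherwise.

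These upper bounds keep the quantity received in each period unchanged, so they make no use of storage. The experiments in [6] suggest that storage is decisive. The average cost of forbidding splits fell from 36.78% to 1.22% when maximum inventory levels were raised from one period of demand to two or three. To our knowledge, no worst-case bound in terms of the number of periods covered by storage was known.

Related rounding results, such as those for unsplittable flows [7], allow capacities to be exceeded by the size of the largest item. Versions with constraints on cumulative quantities are discussed by Bérczi et al. [5]. Our requirements are different. Vehicle capacities cannot be exceeded at all, and the cumulative error at each customer must be small relative to *its own* tank, even when it shares vehicles with much larger customers.

Suppose that the fleet is unlimited and that every tank holds at most one vehicle load and at least $k$ periods of peak demand. Our contributions are the following.

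- For every $k>1$, a bounded proportional enlargement of the tanks, with a one-time safety stock, recovers the entire routing benefit of split deliveries. The unsplit plan reuses the routes of the split plan. Demands may vary arbitrarily over time.
- For $k\ge2$, a relative enlargement of order $1/\sqrt k$ is sufficient and, in the worst case, necessary. No bounded enlargement is sufficient if $k=1$, or if tanks may exceed the vehicle capacity.
- With constant demands, sufficient supply, equal unit holding costs and no enlargement, the worst-case long-run cost ratio is $1+\Theta(1/\sqrt k)$. Unequal holding costs add an explicit term to the upper bound.

The main idea is to view inventories as a network through which vehicles exchange load. We choose the rounding errors along a thin tree of this network, so that the network can absorb them. For this we use the strong thin tree theorem, proved in a recent preprint of OpenAI [16] after earlier bounds by Asadpour et al. [4] and Anari and Oveis Gharan [1]. Among our four theorems, only Theorem 1 depends on it.

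Section 2 describes the problem and Section 3 develops the rounding tools. Sections 4 and 5 give the worst-case analysis with and without additional storage, respectively. Section 6 concludes.

## 2 | PROBLEM DESCRIPTION

We use the ML model of [6]. Node $0$ is the supplier, $N'$ is the set of customers, and the periods are $t=1,\dots,H$. Travel costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Customer $i$ has demands $r_{it}\ge0$, a maximum inventory level (tank size) $U_i>0$ and an initial inventory $I_i^0\in[0,U_i]$. The supplier starts with $I_0^0$ units and receives $r_{0t}$ units in period $t$.

A *trip* takes place in one period. It leaves the supplier, delivers real quantities totalling at most $Q$ to some customers, and returns. As in the worst-case analysis of [6], the fleet size is not binding. We scale quantities so that $Q=1$.

A *plan* is a finite set of trips. Let $q_i^t$ be the total quantity it delivers to $i$ in period $t$. The plan is feasible if, for all $i\in N'$ and all $t$,

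$$I_i^t=I_i^{t-1}+q_i^t-r_{it}\ge0,\qquad I_i^{t-1}+q_i^t\le U_i,\qquad I_0^t=I_0^{t-1}+r_{0t}-\sum_{i\in N'}q_i^t\ge0. \tag{1}$$

Its cost is the routing cost, that is, the total length of the trips, plus the holding cost $\sum_t\sum_{i\in N'\cup\{0\}}h_iI_i^t$, where $h_i\ge0$.

A plan is *unsplit* if each customer is visited by at most one trip per period. A *split* plan has no such restriction. The corresponding optimal costs of an instance $\mathcal I$ are $z^{\rm US}(\mathcal I)$ and $z^{\rm SP}(\mathcal I)$.

An instance has *cover* $k\ge1$ if

$$k\,r_{it}\le U_i\le Q\qquad\text{for all } i\in N' \text{ and all } t. \tag{2}$$

The second inequality is the hypothesis under which [6] obtains the ratio 2.

For $\beta\ge0$, the *enlarged instance* $\mathcal I_\beta$ has tank sizes $(1+2\beta)U_i$, initial inventories $I_i^0+\beta U_i$ at the customers, and initial inventory $I_0^0+\beta\sum_iU_i$ at the supplier. Thus each customer receives $\beta U_i$ units of safety stock and the same amount of empty space. The safety stock is supplied once, however long the horizon is, and need not be restored at the end.

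## 3 | REALLOCATING THE DELIVERY QUANTITIES

### 3.1 | Rounding and thin trees

For a vector $x$, write $x(S)=\sum_{p\in S}x_p$. For a node set $S$ of a graph, $\partial S$ is the set of edges with exactly one end in $S$. A family of sets is *laminar* if any two members are disjoint or nested. We use four known results.

**(R) Rounding.** Given a real vector $\xi$ and two laminar families on its index set, there is an integer vector $\zeta$ with $\lfloor\xi(S)\rfloor\le\zeta(S)\le\lceil\xi(S)\rceil$ for every singleton $S$ and every member $S$ of either family. This follows from total unimodularity [18, Chapter 41]; see also [13].

**(S) Splitting off** [14]. In a multigraph with all degrees even, the edges at any node $w$ can be paired, and each pair $aw,wb$ replaced by $ab$, without changing the edge-connectivity between any two other nodes. Loops are discarded. This operation increases no cut.

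**(F) Flow feasibility** [11]. In an undirected capacitated network with root $\omega$, signed supplies $e$ at the other nodes can be routed to $\omega$ if and only if $|e(S)|\le\operatorname{cap}(\partial S)$ for every $S\not\ni\omega$.

**(T) Strong thin trees** [16]. There is an absolute constant $C_0\ge1$ such that every $K$-edge-connected loopless multigraph, $K\ge1$, has a spanning tree containing at most $(C_0/K)|\partial S|$ edges of each cut $\partial S$.

Set $\alpha=2C_0$. The next lemma reduces the routability of supplies to a laminar family of inequalities. The idea of routing the imbalances of a thin tree through the underlying network comes from [4].

**Lemma 1.** *Let $W\not\ni\omega$ be a set of nodes in an undirected capacitated network, each of which can individually send $\kappa>0$ units to $\omega$. There is a laminar family $\mathcal L$ on $W$ with the following property. If $e\in\mathbb R^W$ satisfies $|e(S)|\le E$ for all $S\in\mathcal L$, then $e$ can be routed to $\omega$ using at most $\alpha E/\kappa$ times the capacity of each edge.*

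*Proof.* Assume $W\neq\emptyset$. Replace each edge of capacity $u$ by $2\lfloor Nu\rfloor$ parallel edges. For a large integer $N$, every cut separating a node of $W$ from $\omega$ then has at least $N\kappa$ edges. Apply (S) to all nodes outside $W\cup\{\omega\}$. We obtain a $\lceil N\kappa\rceil$-edge-connected multigraph on $W\cup\{\omega\}$. For any original node set $S\not\ni\omega$, the cut of $S\cap W$ in this multigraph has at most $2N\operatorname{cap}(\partial S)$ edges. The tree given by (T) contains at most $\alpha\operatorname{cap}(\partial S)/\kappa$ of them.

Root this tree at $\omega$, and let $\mathcal L$ consist of the node sets of the subtrees rooted at nodes of $W$. Routing $e$ in the tree puts at most $E$ units on each tree edge. Hence $|e(S\cap W)|\le(\alpha E/\kappa)\operatorname{cap}(\partial S)$, and (F) applies to the scaled capacities. ■

### 3.2 | Loadings

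Fix a feasible split plan and a positive integer $s$. *Block* $m$ consists of the periods $(m-1)s+1,\dots,ms$; the last block may be shorter.

A *piece* $p$ is a quantity $x_p$ carried by a given trip to a given customer. Initially there is one piece per visit, and pieces that reach size zero are deleted. The *order* $(i,m)$ is the set of pieces of customer $i$ on the trips of block $m$. Its *volume* is their total size. By (1) and (2), every order of $i$ initially has volume at most

$$(1+s/k)\,U_i. \tag{3}$$

A *loading* is an assignment of nonnegative sizes to the pieces in which each trip carries at most 1. It need not satisfy (1). Let $X_i(m)$ be the total volume of the first $m$ orders of $i$. The *drift* at $i$ of a change from $x$ to $x'$ is

$$\max_m|X_i'(m)-X_i(m)|.$$

Drift is subadditive over successive changes. The volume of an order changes by at most twice the drift.

Our goal is a loading with small drift and at most $s$ pieces per order. The next lemma shows why this is useful. Its first part is the cycle elimination argument of Dror and Trudeau [9].

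**Lemma 2.** *Consider the bipartite multigraph whose nodes are the trips and orders of one block, and whose edges are the pieces. It can be reduced to a forest without changing any load or order volume. If each order of the forest has at most $s$ pieces, the trips can be labelled from $\{1,\dots,s\}$ so that trips serving the same order have different labels.*

*Proof.* Along a cycle, alternately increase and decrease the pieces by the same amount until one vanishes. Repeat until no cycle remains. Root each tree at a trip, give the root any label, and proceed downwards. When an order is reached, only its parent trip is labelled. Give its at most $s-1$ children distinct labels different from that of the parent. ■

### 3.3 | Absorbing rounding errors

Changing some pieces may overload a trip. We now show that the other pieces can compensate, each in proportion to its own size.

**Lemma 3.** *Let $x$ be a loading in which the orders of each customer $i$ have volume at most $D_i$. Declare some pieces passive. Let $W$ be a set of trips, on each of which the nonpassive pieces total at most $1-\kappa$, where $\kappa>0$. There is a laminar family $\mathcal L$ on $W$ with the following property.*

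*Suppose that the nonpassive pieces on $W$ receive new nonnegative sizes, changing the load of trip $v$ by $e_v$. Suppose also that $|e(S)|\le E$ for all $S\in\mathcal L$ and that $\lambda=\alpha E/\kappa\le1$. Then a loading can be restored by changing each passive piece $p$ by at most $\lambda x_p$. This correction has drift at most $\lambda D_i$ at each customer $i$.*

*Proof.* Build a network whose nodes are all trips, all orders (including empty ones) and a root $\omega$. Use the following edges.

- Each passive piece $p$ joins its trip to its order, with capacity $x_p$.
- The orders of customer $i$ form a path in chronological order, ending at $\omega$. All edges of this path have capacity $D_i$.
- Each trip is joined to $\omega$, with capacity equal to its unused space under $x$.

A trip $v\in W$ can send its unused space directly to $\omega$, and the sizes of its passive pieces along the paths of their customers. These amounts total at least $\kappa$. Let $\mathcal L$ be the family of Lemma 1.

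Given $e$, put $e_v=0$ for $v\notin W$, and let $f$ be the flow given by Lemma 1. Subtract from each passive piece the signed flow on its edge, directed from the trip to the order. The change is at most $\lambda x_p\le x_p$.

By flow conservation at $v$, the total change in the load of $v$ is the flow from $v$ directly to $\omega$. This does not exceed its unused space. By conservation at the first $m$ orders of $i$, their total correction equals, up to sign, the flow on the path edge that follows $(i,m)$. This is at most $\lambda D_i$ in absolute value. ■

The next lemma removes most of the small pieces. We round them in two groups, so that each group helps absorb the errors of the other.

**Lemma 4.** *Let $x$ and $D_i$ be as in Lemma 3, and let $\varepsilon\le1/(40\alpha)$. For each customer choose a lot size $\ell_i\le\varepsilon$ that is a power of $1/2$. Let $A$ be a set of pieces, each smaller than the lot size of its customer. There is a loading such that:*

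*(a) each order $o$ of customer $i$ retains at most $2x(A\cap o)/\ell_i+2$ pieces of $A$;*

*(b) each surviving piece of $A$ has size at least $\ell_i/2$, and each other piece keeps at least half of its size;*

*(c) the drift at $i$ is at most $3\ell_i+18\alpha\varepsilon D_i$.*

*In particular, if $A$ contains all pieces smaller than their lot size, every order of $i$ ends with at most $2D_i/\ell_i+2$ pieces, each of size at least $\ell_i/2$.*

*Proof.* On each trip, greedily divide the pieces of $A$ into two groups whose totals differ by at most $\varepsilon$. This gives a partition $A=A_1\cup A_2$ in which each group totals at most $5/8$ on every trip.

Declare all pieces outside $A_1$ passive. Obtain $\mathcal L$ from Lemma 3, with $\kappa=1/4$ and $W$ the set of all trips. Separately for each lot size $\ell$, apply (R) to the numbers $x_p/\ell$, over the pieces of $A_1$ whose customer has lot size $\ell$. The first laminar family consists, for each customer, of its individual orders and the unions of its first $m$ orders. The second consists of the sets of pieces carried by the trips in $S$, for $S\in\mathcal L$. Replace $x_p$ by $\ell\zeta_p$.

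Each order volume of $i$, and each $X_i(m)$, changes by at most $\ell_i$. The load of each $S\in\mathcal L$ changes by at most the sum of the distinct lot sizes, which is at most $2\varepsilon$. Lemma 3 therefore restores a loading, with $\lambda=8\alpha\varepsilon\le1/5$.

Now $A_2$ totals at most $\frac65\cdot\frac58=\frac34$ on each trip, and the orders of $i$ have volume at most $\frac65D_i+\ell_i$. Repeat the operation with $A_2$ in place of $A_1$.

Immediately after being rounded, a surviving piece has size at least $\ell_i$. Hence the number of survivors of $A$ in $o$ is at most

$$\frac{x(A_1\cap o)}{\ell_i}+1+\frac65\,\frac{x(A_2\cap o)}{\ell_i}+1,$$

which proves (a). Each correction preserves at least $4/5$ of a passive piece, which proves (b). The total drift is at most $2\ell_i+\lambda D_i+\lambda(\frac65D_i+\ell_i)$, which proves (c). For the last assertion, $o$ has at most $x(o\setminus A)/\ell_i$ pieces outside $A$. ■

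## 4 | WORST-CASE ANALYSIS WITH ADDITIONAL STORAGE

Let us first note what follows from (R) alone, when the additional storage is measured by the largest tank.

**Proposition 1.** *Suppose that $U_i\le1$ for all $i$, and let $L=1/\lfloor1/\max_iU_i\rfloor$. Any feasible split plan can be made unsplit by changing quantities and skipping visits, so that every cumulative delivery to a customer changes by less than $L$.*

*Proof.* Take $s=1$ and apply (R) to the numbers $x_p/L$. Use the orders and their initial unions for each customer as one family, and the trips as the other. Give piece $p$ the size $L\zeta_p$. Since $U_i\le L$, each order retains at most one piece. Since $1/L$ is an integer, no trip is overloaded. ■

For a small customer, $L$ can be arbitrarily larger than its tank. Our main theorem shows that each customer needs additional storage only in proportion to its own tank, and that the proportion tends to zero as the cover grows.

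**Theorem 1.** *For every $k>1$ there is a finite $\beta=\beta(k)$ with the following property. For every instance $\mathcal I$ with cover $k$ and every feasible split plan, there is an unsplit plan feasible for $\mathcal I_\beta$ such that:*

*(i) it is obtained by changing quantities, skipping visits, delaying each trip by at most $\beta k$ periods, and cancelling trips delayed beyond the horizon, so that its routing cost is at most that of the split plan;*

*(ii) its holding cost exceeds that of the split plan by at most $\beta(2H+k)\sum_{i\in N'}(h_0+h_i)U_i$.*

*Moreover, $\beta(k)\le C/\sqrt k$ for all $k\ge2$, where $C$ is an absolute constant.*

*Proof.* We first reduce the theorem to the construction of a loading. We then construct one for large $k$, and finally for every $k>1$.

**Reduction.** Suppose that, for some $s$ and $b$, there is a loading $x'$ with at most $s$ pieces per order and drift at most $bU_i$ from the original plan. We claim that $\beta=b+2s/k$ is sufficient.

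Apply Lemma 2 to each block. Run a trip of block $m$ with label $a$ in period $ms+a$, and cancel it if $ms+a>H$. The resulting plan is unsplit, and each delay is less than $2s\le\beta k$. By the triangle inequality, the routing cost does not increase.

Let $P_i(t)$ and $P_i'(t)$ be the cumulative deliveries to $i$ in the original and new plans. All cumulative quantities are taken to be zero at nonpositive arguments. If $t$ belongs to block $m+1$, then $X_i'(m-1)\le P_i'(t)\le X_i'(m)$. Therefore

$$P_i(t-2s)-bU_i\le P_i'(t)\le P_i(t)+bU_i. \tag{4}$$

The upper bound gives the tank and supplier constraints of $\mathcal I_\beta$. By the lower bound and (2), the new inventory of $i$ at the end of period $t$ is at least

$$I_i^{\max\{t-2s,0\}}+\beta U_i-bU_i-2sU_i/k\ge0.$$

Thus the plan is feasible.

The inventory of customer $i$ increases by at most $2\beta U_i$ in each period. Since $P_i(H)\le(1+H/k)U_i$, inequality (4) shows that the supplier's inventory, summed over all periods, increases by at most

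$$\sum_i\big(H\beta U_i+HbU_i+2sP_i(H)\big)\le\beta(2H+k)\sum_iU_i.$$

This proves (ii) and the claim.

**Large cover.** Suppose that $k\ge k_0=(640\alpha)^2$. Put $s=\lceil\sqrt k\rceil$ and $\varepsilon=16/s\le1/(40\alpha)$. Let $\ell_i$ be the power of $1/2$ in $[8U_i/s,16U_i/s)$. By (3), we may take $D_i=2U_i$.

Apply Lemma 4 to all pieces smaller than their lot size. Each order retains at most $s/2+2\le s$ pieces, and the drift is at most $(48+576\alpha)U_i/s$. The reduction gives

$$\beta\le\frac{624\alpha+4}{\sqrt k}. \tag{5}$$

**Arbitrary cover $k>1$.** A customer may now need almost a full vehicle in every period, so small lots are not enough. Put $\delta=(1-1/k)/2$, and let $\varepsilon$ be the largest power of $1/2$ not exceeding $\delta/(40\alpha)$. Define

$$J=\left\lceil\frac{48}{\delta\varepsilon^2}\right\rceil,\qquad \eta=\frac1J,\qquad s=\left\lceil\frac{8(J+2)}{\delta}\right\rceil.$$

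These numbers depend only on $k$. Call a customer *small* if $U_i\le\varepsilon/16$, and *large* otherwise. For a small customer, let $\ell_i$ be the power of $1/2$ in $[8U_i,16U_i)$. For a large customer, let $\ell_i=\varepsilon$. In both cases, $\ell_i\le\varepsilon$ and $\ell_i<16U_i$.

*Step 1: Remove tiny pieces.* Apply Lemma 4 to all pieces smaller than their lot size, with $D_i=(1+s/k)U_i$. Each order of a small customer now has at most $(1+s)/4+2\le s$ pieces. This number will not increase.

Each order of a large customer has at most $2(1+s)/\varepsilon+2\le3s/\varepsilon$ pieces, each of size at least $\varepsilon/2$. By Lemma 4(c), its volume is at most

$$1+(1-2\delta)s+6\varepsilon+36\alpha\varepsilon(1+s)\le(1-\delta)s+2.$$

*Step 2: Leave at most one main piece on each trip.* Divide every piece of a large customer into a *main piece*, whose size is a multiple of $\eta$, and a *residue* smaller than $\eta$. The residues total at most $2\eta/\varepsilon\le\delta/4$ on each trip, and at most $3s\eta/\varepsilon\le\delta\varepsilon s/16$ in each order. They remain unchanged until Step 4.

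For each $L\in\{\eta,2\eta,\dots,1\}$, consider the trips whose main pieces total $L$. Apply (R) to the numbers $x_p/L$ over these main pieces, with the same two families as in Proposition 1. Each such trip retains exactly one main piece, to which we give size $L$.

Loads are unchanged. Summed over the $J$ values of $L$, both the drift and the change in each order volume are at most $J$. Hence the main pieces of an order total at most

$$V=(1-\delta)s+J+2.$$

*Step 3: Concentrate the main pieces.* Call a main piece *light* if its size is at most $1-\delta/2$. We proceed in rounds. In each round, select one pair of light pieces of equal size from every order that has such a pair. Stop when there is none.

The selected pieces lie on distinct trips, which form a set $W$. Declare the pieces of small customers passive. The nonpassive load of each trip of $W$ is at most $1-\delta/2+\delta/4$, so Lemma 3 gives a family $\mathcal L$ with $\kappa=\delta/4$.

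Apply (R) to the vector with value $1/2$ on each selected piece, using the pairs as one family and $\mathcal L$ as the other. In each pair, increase the piece rounded to 1 by $\eta$ and decrease the other by $\eta$. The load of each $S\in\mathcal L$ changes by at most $\eta$. Since $4\alpha\eta/\delta\le1$, Lemma 3 restores a loading.

We do not control which piece of a pair grows, but either choice makes progress, because

$$(y+\eta)^2+(y-\eta)^2=2y^2+2\eta^2.$$

The total size of the main pieces of an order stays fixed and each has size at most 1. The sum of their squares is therefore at most $V$. An order without a pair never changes again in this step. Thus there are at most $VJ^2/2$ rounds.

The rounds cause no drift at large customers. At a small customer, each round at most doubles the largest order volume, and causes drift at most equal to that volume.

At the end, each order has at most $J$ light pieces, since their sizes are distinct multiples of $\eta$. The number of its other main pieces is at most

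$$\frac{V}{1-\delta/2}\le(1-\delta/2)s+2J+4.$$

*Step 4: Remove most residues.* Apply Lemma 4 with $A$ equal to the set of residues. At most $\delta s/8+2$ of them survive in each order. Each order of a large customer now has at most

$$(1-3\delta/8)s+3J+6\le s$$

pieces.

The number of operations is bounded in terms of $k$. Since $\ell_i<16U_i$ for all customers and $U_i>\varepsilon/16$ for large ones, all order volumes and drifts throughout the construction are at most $U_i$ times a function of $k$. The reduction therefore gives a finite $\beta(k)$.

Finally, an instance with cover $k\ge2$ also has cover 2. Using $\beta(2)$ for $2\le k<k_0$, and (5) otherwise, gives $\beta(k)\le C/\sqrt k$. ■

If (T) is replaced by the earlier theorem of [1], then $\alpha$ becomes a polynomial in the double logarithm of the number of trips. Bound (5) then still holds, with this $\alpha$, for $k\ge(640\alpha)^2$.

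We now show that the order $1/\sqrt k$ cannot be improved and that neither hypothesis can be dropped, even if the unsplit plan may use entirely new routes.

**Theorem 2.** *In each of the following cases there is an instance $\mathcal I$ with zero holding costs such that $z^{\rm US}(\mathcal I_\beta)>z^{\rm SP}(\mathcal I)$.*

*(a) For every integer $k\ge1$ and every $0\le\beta<1/(3\sqrt k)$, there is such an instance with cover $k$.*

*(b) For every $k\ge1$ and every $\beta\ge0$, there is such an instance with $r_{it}\le Q$ and $U_i=kr_{it}$. Thus Theorem 1 fails for $k=1$, and it fails for every $k$ without the assumption $U_i\le Q$.*

*Proof.* In both instances the supplier has ample stock.

(a) Use a tree metric with a *hub* customer at distance 1 from the supplier, and $d$ *leaf* customers at distance 1 from the hub. The hub has tank size 1 and each leaf has tank size $1-1/d$. Let $r_{it}=U_i/k$, $I_i^0=U_i$ and $H=2k$. In period $k+1$, a split plan can use $d$ trips, each filling one leaf and delivering $1/d$ to the hub. Its cost is $4d$.

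In $\mathcal I_\beta$, customer $i$ must receive at least $(1-\beta)U_i$. For large $d$, each leaf needs more than $2/3$. A trip visiting $p$ leaves costs at least $2+2p$.

Consider the incidence graph between the trips and the leaves of an unsplit plan. A component with $n$ leaves and $m$ trips has $m>2n/3$ and at least $n+m-1$ edges. Its cost is thus at least $4m+2n-2$. This exceeds $4n$ unless $n=m=1$, when it equals 4. Hence a plan of cost at most $4d$ consists of exactly one trip per leaf.

If a leaf is visited only in period $t$, the constraints (1) imply

$$1-2\beta\le\frac{t-1}{k}\le1+\beta.$$

All trips therefore take place in at most $3\beta k+1$ periods. The hub is visited at most once in each, and a visit brings it at most $1-(1-\beta)(1-1/d)\le\beta+1/d$ units. Feasibility requires

$$1-\beta\le(3\beta k+1)(\beta+1/d).$$

This fails for large $d$, since $3\beta^2k+2\beta<1$.

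(b) Join the supplier to a second location by $n$ internally disjoint paths of length 1. Place $n$ *major* customers, each with demand 1 per period, at that location. Place a *minor* customer with demand $1/n$ per period at the midpoint of each path. Let $U_i=kr_{it}$ and $I_i^0=0$.

In each period, a split plan can use $n$ trips that each deliver $1/n$ to a minor customer and $1-1/n$ to a major one. One further trip completes the major customers. The total cost is $2(n+1)H$.

In an unsplit plan for $\mathcal I_\beta$, the major customers receive at least $n(H-\beta k)$ units from at most $nH$ trips. These trips cost at least $2n(H-\beta k)$ in total, and carry at most $n\beta k$ units to minor customers. The remaining trips must therefore deliver at least $H-(n+1)\beta k$ units. Each of their visits delivers at most $(1+2\beta)k/n$, and a trip visiting $p$ minor customers costs at least $p$. Hence

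$$z^{\rm US}(\mathcal I_\beta)\ge2n(H-\beta k)+\frac{n\,\big(H-(n+1)\beta k\big)}{(1+2\beta)k}.$$

This exceeds $2(n+1)H$ when $n>2(1+2\beta)k$ and $H$ is large. ■

## 5 | WORST-CASE ANALYSIS WITHOUT ADDITIONAL STORAGE

Let us now compare the two delivery policies on the same instance. Call an instance *stationary* if

$$r_{it}=r_i>0,\qquad r_{0t}=\sum_{i\in N'}r_i,\qquad I_0^0\ge\sum_{i\in N'}U_i.$$

The total inventory in the system is then constant, and the supplier constraint follows from the tank constraints. Let $g^{\rm US}$ and $g^{\rm SP}$ be the upper limits of $z^{\rm US}/H$ and $z^{\rm SP}/H$ as $H\to\infty$.

With constant demands, spare storage can be created by running a plan slightly faster with slightly smaller quantities. This gives a bound with explicit constants.

**Theorem 3.** *For every stationary instance with cover $k$ and every integer $1\le s<k/2$,*

$$g^{\rm US}\le\frac{1+1/s}{1-2s/k}\,g^{\rm SP}+\frac{2s}{k}\sum_{i\in N'}|h_i-h_0|\,U_i.$$

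*In particular, if all unit holding costs are equal, then $g^{\rm US}\le\big(1+(2\sqrt2+o(1))/\sqrt k\big)g^{\rm SP}$ as $k\to\infty$.*

*Proof.* Put $\theta=1-2s/k$. Given a horizon $H'$, take an optimal split plan for the horizon $H=\lceil(H'+s)/\theta\rceil$, and let $R$ be its routing cost. View this plan in continuous time: the trips of period $t$ occur at time $t-1$, and customer $i$ consumes at rate $r_i$. Let $S_i(\tau)\in[0,U_i]$ be its stock just before any delivery at time $\tau$.

Multiply all trip times, quantities and initial customer stocks by $\theta$, keeping the consumption rates. The stock becomes $S_i'(\tau)=\theta S_i(\tau/\theta)\in[0,\theta U_i]$. Keep the complete blocks $[(m-1)s,ms)$ contained in $[0,\theta H)$. They span at least $H'$ periods. Each order has volume at most $\theta U_i+sr_i\le U_i\le1$.

In each block, form the forest of Lemma 2 and root its trees at trips. If an order of customer $i$ has more than $s$ pieces, remove them and deliver its whole volume by a new direct trip. Such an order has at least $s$ child trips, each of original cost at least $2c_{0i}$. Each trip is the child of at most one order, so the new trips cost at most $R/s$ in total. Label the trips as in Lemma 2, and run a trip of block $m$ with label $a$ at time $(m-1)s+a-1$. The resulting schedule is unsplit.

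Start this schedule with stocks $\theta I_i^0+sr_i$. At each block boundary $ms$, the stock is then $S_i'(ms)+sr_i$. Within a block, the stock is at least its value at the start minus $sr_i$, and at most its value at the end plus $sr_i$. It therefore lies in $[0,\theta U_i+2sr_i]\subseteq[0,U_i]$.

To obtain the required starting stocks, add a first period in which every tank is filled by a direct trip. This leaves $U_i-r_i\ge\theta I_i^0+sr_i$ units at customer $i$. Withhold the surplus from its earliest subsequent deliveries. The surplus disappears within a number of periods independent of $H'$. Truncating at $H'$ gives a feasible unsplit plan with routing cost at most $(1+1/s)R+2\sum_ic_{0i}$.

It remains to compare holding costs. Let $\mu_i\in[0,U_i]$ be the time average of $S_i$. Each delivery was moved by less than $s$ within its block, and the average delivery rate is $r_i+o(1)$. Hence, as $H'\to\infty$, the new average stock is within $sr_i+o(1)$ of $\theta\mu_i+sr_i$. It thus differs from $\mu_i$ by at most $2sU_i/k+o(1)$. The same holds for average end-of-period inventories, which are smaller by $r_i/2$ in both plans.

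Since total inventory is constant, the holding cost per period increases by at most $(2s/k)\sum_i|h_i-h_0|U_i+o(1)$. Letting $H'\to\infty$ proves the inequality. The last assertion follows with $s=\lceil\sqrt{k/2}\rceil$. ■

One might expect a smaller loss, since over a long horizon the trips serving a customer could be spread across all $k$ periods of its cycle. The next theorem shows that other customers can prevent this, by forcing the trips to remain nearly synchronized.

**Theorem 4.** *For every integer $k\ge1$ there is a stationary instance with cover $k$ and zero holding costs such that*

$$\frac{g^{\rm US}}{g^{\rm SP}}\ge1+\frac1{3200\sqrt k}.$$

*Proof.* Let $d=\lceil7\sqrt k\rceil$ and $u=(1-1/d)/3$. By Marcus et al. [15], there is a bipartite multigraph $F$ on $2d$ vertices that is a union of three perfect matchings and whose second largest adjacency eigenvalue is at most $2\sqrt2$. Since $3-2\sqrt2>1/6$, the standard eigenvalue bound for cuts gives

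$$|S|\,(2d-|S|)\le12d\,|\partial S|\qquad\text{for every vertex set }S. \tag{6}$$

The customers are a hub $j$, the vertices of $F$ and the edges of $F$. All start empty.

| Customer | Tank size | Demand per period |
|---|---|---|
| Hub $j$ | $1$ | $1/k$ |
| Each of the $2d$ vertices | $u$ | $u/k$ |
| Each of the $3d$ edges | $u$ | $u/(3k)$ |

Join the hub to the supplier and to each vertex customer by links of length 1. Join each edge customer to its two endpoints by links of length 2. Travel costs are shortest-path distances.

**A split plan.** In periods $1,k+1,2k+1,\dots$, use the three matchings in rotation. For each edge of the current matching, one trip delivers $u$ to that edge, $u$ to each endpoint and $1/d$ to the hub. This trip costs 8. The edges of the second and third matchings also receive one initial delivery, of $u/3$ and $2u/3$ respectively. Thus $0<g^{\rm SP}\le8d/k$.

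**The cost of an unsplit plan.** Call a trip *irregular* if it visits an edge customer without visiting both of its endpoints. A trip visiting $p$ nonhub customers costs at least 2 plus the length of a closed tour from $j$ through these customers. Each leg of that tour has length at least the number of its nonhub ends. The excess is at least 2 if the leg joins an edge customer to anything other than an endpoint. Hence the trip costs at least $2+2p$, and at least $4+2p$ if it is irregular.

Let $H=kM$, where $M$ is a multiple of 3, and put $\gamma=1/100$. Suppose that an unsplit plan costs at most $(8d+2\gamma)M$. Let it have $n_T$ trips, $n_V$ nonhub visits and $n_B$ irregular trips. Total demand is $dM$, so $n_T\ge dM$. Each vertex needs at least $M$ visits and each edge at least $M/3$, so $n_V\ge3dM$. The cost bound gives

$$(n_T-dM)+(n_V-3dM)+n_B\le\gamma M, \tag{7}$$

where all three terms are nonnegative. Call a period *active* if it contains a trip, and let $n_A$ be the number of active periods. We derive contradictory bounds on $n_A$.

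**The hub requires many active periods.** Consider a trip that delivers a total of $y$ to its $p$ nonhub customers, and define its shortfall as $\sigma=pu-y\ge0$. Summing over trips gives $\sum\sigma\le u(n_V-3dM)\le\gamma uM$.

If $p>3$, then $\sigma\ge(p-3)u-1/d\ge(p-3)u/2$, because $d\ge7$. Thus $\sum(p-3)^+\le2\gamma M$. Also, $\sum(3-p)=3n_T-n_V\le3\gamma M$. It follows that

$$\sum(3-p)^+\le5\gamma M. \tag{8}$$

A trip can deliver at most $1-y=1/d+(3-p)u+\sigma$ to the hub. The hub needs $M$ units and is visited at most once per active period. Therefore $M\le n_A/d+6\gamma uM$, and

$$n_A\ge0.98\,dM. \tag{9}$$

**The other customers allow few active periods.** Consecutive visits to a vertex are at most $k$ periods apart. Define the *deficit* of such a gap as $k$ minus its length. Each vertex is visited in period 1 and in one of the last $k$ periods. If it has $w$ visits, its deficits therefore total at most $k(w-M)$. By (7), the deficits of all vertices total at most $\gamma kM$.

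Divide the horizon into $M/3$ windows of length $3k$. Every customer is visited in every window. Fix a window, let $\Delta_a$ be the total deficit between the visits to vertex $a$ inside it, and put $\Delta=\sum_a\Delta_a$. Vertex $a$ has at most $4+\Delta_a/k$ visits in the window. In particular, at most $8d+\Delta/k$ periods of the window contain a vertex visit.

Suppose now that the window has no irregular trip. Let $\|\cdot\|$ denote distance on the circle $\mathbb R/k\mathbb Z$, and let $\phi_a$ be the period of the first visit to $a$ in the window. Every visit to $a$ in the window occurs in a period $t$ with $\|t-\phi_a\|\le\Delta_a$. The endpoints of each edge $ab$ are visited together at least once, so

$$\sum_{ab\in E(F)}\|\phi_a-\phi_b\|\le\sum_{ab\in E(F)}(\Delta_a+\Delta_b)=3\Delta.$$

A uniformly random half circle separates $\phi_a$ from $\phi_b$ with probability $2\|\phi_a-\phi_b\|/k$. Apply (6) to the vertices whose $\phi_a$ lies in this half circle, and take expectations. The sum of $\|\phi_a-\phi_b\|$ over all unordered pairs is then at most $36d\Delta$. Hence some vertex $b$ satisfies $\sum_a\|\phi_a-\phi_b\|\le36\Delta$.

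It follows that at most $37\Delta/\sqrt k$ vertices have $\|\phi_a-\phi_b\|+\Delta_a>\sqrt k$. Together they have at most $148\Delta/\sqrt k+\Delta/k$ visits in the window. Every other vertex visit occurs in a period $t$ with $\|t-\phi_b\|\le\sqrt k$. The window contains at most $3(2\sqrt k+1)\le9\sqrt k$ such periods.

By (7), at most $\gamma M$ windows contain an irregular trip. A trip with no vertex visit is either irregular or has $p=0$, so by (7) and (8) there are at most $3\gamma M$ such trips. Summing over all windows gives

$$n_A\le3\gamma M+8d\gamma M+3\sqrt k\,M+\left(\frac{148}{\sqrt k}+\frac1k\right)\gamma kM\le(0.08d+5\sqrt k)M.$$

Since $d\ge7\sqrt k$, this contradicts (9). Hence $g^{\rm US}\ge(8d+2\gamma)/k$. As $d\le8\sqrt k$,

$$\frac{g^{\rm US}}{g^{\rm SP}}\ge1+\frac1{400d}\ge1+\frac1{3200\sqrt k}.\qquad■$$

## 6 | CONCLUSIONS

We have shown that storage can replace split deliveries under the ML policy, when the fleet is unlimited and tanks hold at most one vehicle load. If tanks cover $k>1$ periods of peak demand, a proportional enlargement and a one-time safety stock recover all routing savings. The necessary proportion is $\Theta(1/\sqrt k)$ for $k\ge2$. For stationary instances with equal unit holding costs, the same order describes the worst-case long-run cost of forbidding splits with the existing tanks.

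The results determine orders of growth. The constants in Theorem 1 are large, especially for small $k$, and do not predict the percentages observed on benchmark instances such as those of [2]. The constructions in Theorems 1 and 3 may also increase the number of vehicles needed in a single period. Future research could determine the sharp values for $k=2$ and $k=3$, and treat a fixed fleet or the order-up-to policy. A further direction is to turn Theorem 1 into a practical method, starting from the polynomial algorithms for splitting off [10] and for thin trees [17].
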